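# A Short Stability Proof for Neural Network-Based Control of Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Network (NN) can replace an optimization-based controller at a fraction of the online cost, provided that its approximation errors do not destroy stability. Li, Swensen and Hosseinzadeh gave such a guarantee for affine nonlinear systems, with a NN that imitates a one-step-ahead controller optimizing over both the input and a Lyapunov matrix. This paper gives a short, self-contained proof of their theorem. At a minimizer, the predicted tracking error must be a scalar multiple of the current one. The Lyapunov constraint is therefore a contraction in the Euclidean norm, and the theorem follows from the triangle inequality and a geometric series. The proof needs no additional hypothesis. Its threshold and error bound are at least as good as the original ones, and neither involves the learned Lyapunov matrix. Examples show that both are sharp and explain the role of the hypotheses.

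## 1. Introduction

Predictive control of a nonlinear system requires solving an optimization problem at every time instant. A long-standing way to avoid this cost is to approximate the control law offline by a NN [3]. The approximation error can then be treated as an input disturbance, as in [4]; see [5] for a recent review.

In this context, [1] trains a NN on a one-step-ahead controller with a contractive constraint. Such constraints are familiar from [6], where the Lyapunov function is fixed in advance. In [1], however, the Lyapunov matrix is a decision variable. The main result, [1, Theorem 3], states that the tracking error with the NN in the loop is bounded and approaches an explicit ball, once a design parameter $\theta$ exceeds an explicit threshold. Its proof first compares the optimal Lyapunov matrices at consecutive instants. It then passes to the learned, possibly indefinite, matrices and estimates the resulting terms one by one; see [1, (5)–(15) and (17)–(28)]. The companion paper [2] follows the same route. We know of no other proof.

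The contributions of this paper are: i) showing that the optimal prediction contracts in the Euclidean norm (Theorem 1); and ii) deducing [1, Theorem 3], including its constants, from this fact (Theorem 2 and Corollary 1). To our knowledge, the first step is new. The second is the standard estimate for a perturbed contraction, as used in input-to-state stability [7] and in [5, Section 2.2]. The proof uses no time-varying Lyapunov function and no result of [1] or [2].

Section 2 fixes the setting. Section 3 treats the predictive controller, and Section 4 treats its NN approximation. Section 5 gives examples, which the proof does not use. Section 6 concludes.

**Notation.** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. For a symmetric matrix $Q$, we write $Q\succ0$ if it is positive definite and $Q\succeq0$ if it is positive semi-definite. Its extreme eigenvalues are $\lambda_{\min}(Q)$ and $\lambda_{\max}(Q)$. For $Q\succeq 0$, we set $\|v\|_Q=\sqrt{v^\top Qv}$.

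## 2. Problem Statement

The setting is that of [1]. The plant is

$$
x(t+1)=f(x(t))+g(x(t))u(t),\qquad y(t)=h(x(t),u(t)),\tag{1}
$$

with state $x(t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^p$. As in [1], the state is taken to lie in an operating region $\mathcal X\subseteq\mathbb R^n$ for all $t\ge0$. Write $A_t=\frac{\partial f}{\partial x}(x(t))$ and $B_t=g(x(t))$.

**Assumption 1.** There is $\delta\ge0$ such that $\|f(x)-\frac{\partial f}{\partial x}(x)\,x\|\le\delta$ for all $x\in\mathcal X$.

**Assumption 2.** The function $g$ is Lipschitz on $\mathcal X$ with constant $\mu_g$.

Ref. [1] also assumes that $f$ is Lipschitz and that the linearizations are stabilizable. We do not use these two conditions.

Fix a steady-state admissible reference $r$. This means that some $\bar x_r\in\mathcal X$ and $\bar u_r$ satisfy $\bar x_r=f(\bar x_r)+g(\bar x_r)\bar u_r$ and $r=h(\bar x_r,\bar u_r)$. The tracking error is $e(t)=x(t)-\bar x_r$.

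**Problem 1.** Bound $\|e(t)\|$ when system (1) is driven by a NN that imitates the controller of Section 3 with bounded error.

## 3. One-Step-Ahead Predictive Control

### 3.1. Control Structure

Given $\theta>0$ and weights $Q_x\succeq0$ and $Q_u\succ0$, the controller of [1] is

$$
(u^*(t),P^*(t))\in\arg\min_{u,P}\ \|x^+-\bar x_r\|_{Q_x}^2+\|u-\bar u_r\|_{Q_u}^2+\|e(t)\|_P^2,\tag{2a}
$$

subject to

$$
x^+=A_tx(t)+B_tu,\qquad P\succ0,\tag{2b}
$$

$$
\|x^+-\bar x_r\|_P-\|e(t)\|_P\le-\theta\|e(t)\|.\tag{2c}
$$

**Assumption 3.** Along the trajectory, the minimizers in (2) exist, and $\bar\lambda_P:=\sup_{t\ge0}\lambda_{\max}(P^*(t))$ is finite.

**Remark 1.** Assumption 3 is part of the setting of [1], although it is not numbered there. The minimizers define both the controller and the approximation errors of the NN. The proof of [1, Theorem 2] invokes their optimality and takes $\bar\lambda_P$ to be finite. Section 5.2 examines this assumption.

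### 3.2. Theoretical Analysis

Let $z(t)=A_tx(t)+B_tu^*(t)-\bar x_r$ be the optimal predicted error. The next theorem concerns a single time instant, so it holds whichever input is applied to the plant.

**Theorem 1 (Euclidean Contraction).** *Under Assumption 3, for every $t\ge0$, the vector $z(t)$ is a scalar multiple of $e(t)$, and*

$$
\|z(t)\|\le\Big(1-\frac{\theta}{\sqrt{\bar\lambda_P}}\Big)\|e(t)\|.\tag{3}
$$

*Proof.* We omit the argument $t$. Constraint (2c) reads

$$
\|z\|_{P^*}\le\|e\|_{P^*}-\theta\|e\|.\tag{4}
$$

If $e=0$, then $z=0$ and we are done. Let $e\ne0$.

Suppose that $e$ and $z$ are linearly independent, and pick $0<\varepsilon<\|z\|_{P^*}$. Extend $e,z$ to a basis of $\mathbb R^n$. Let $P\succ0$ be the matrix of the inner product in which this basis is orthogonal, with lengths

$$
\|e\|_{P^*}-\varepsilon,\quad\|z\|_{P^*}-\varepsilon,\quad1,\ \dots,\ 1.
$$

These lengths are positive by (4) and the choice of $\varepsilon$. The pair $(u^*,P)$ is feasible, because (2c) involves only the difference of the first two lengths. It has a smaller cost than $(u^*,P^*)$, because $\|e\|_P<\|e\|_{P^*}$. This contradicts optimality.

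Hence $z=ce$ for a scalar $c$. Dividing (4) by $\|e\|_{P^*}$ gives

$$
|c|\le1-\theta\frac{\|e\|}{\|e\|_{P^*}}\le1-\frac{\theta}{\sqrt{\bar\lambda_P}}.\qquad\blacksquare
$$

## 4. NN-Based Control

At the state $x(t)$, the NN returns $\hat u(t)=u^*(t)+\Delta u(t)$ and $\hat P(t)=P^*(t)+\Delta P(t)$, and the plant receives $\hat u(t)$. As in [1], the only property required of the network is that

$$
\overline{\Delta u}=\sup_{t\ge0}\|\Delta u(t)\|\qquad\text{and}\qquad\overline{\Delta P}=\sup_{t\ge0}\|\Delta P(t)\|
$$

are finite.

### 4.1. Theoretical Analysis

Define

$$
\rho=1-\frac{\theta}{\sqrt{\bar\lambda_P}}+\mu_g\overline{\Delta u},\qquad d=\delta+\|g(\bar x_r)\|\,\overline{\Delta u}.
$$

**Theorem 2 (Stability and Convergence).** *Let system (1) be driven by $\hat u(t)$, and let Assumptions 1–3 hold. If*

$$
\theta>\sqrt{\bar\lambda_P}\,\mu_g\overline{\Delta u},\tag{5}
$$

*then the tracking error is bounded, and*

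$$
\limsup_{t\to\infty}\|e(t)\|\le\vartheta_0:=\frac{d}{1-\rho}=\frac{\sqrt{\bar\lambda_P}\,\big(\delta+\|g(\bar x_r)\|\,\overline{\Delta u}\big)}{\theta-\sqrt{\bar\lambda_P}\,\mu_g\overline{\Delta u}}.\tag{6}
$$

*Proof.* By (1) and the definition of $z(t)$,

$$
e(t+1)=z(t)+\big(f(x(t))-A_tx(t)\big)+g(x(t))\Delta u(t).
$$

Bound the first term by (3) and the second by Assumption 1. For the third, Assumption 2 gives $\|g(x(t))\|\le\|g(\bar x_r)\|+\mu_g\|e(t)\|$. Therefore

$$
\|e(t+1)\|\le\rho\|e(t)\|+d.\tag{7}
$$

If $e(t)=0$ for all $t$, there is nothing to prove. Otherwise (3) forces $\theta\le\sqrt{\bar\lambda_P}$, so $\rho\ge0$. Condition (5) says that $\rho<1$. Iterating (7) gives

$$
\|e(t)\|\le\rho^t\|e(0)\|+\frac{d}{1-\rho},
$$

which proves both claims. $\blacksquare$

We now recover the main theorem of [1]. There, "sufficiently large $\theta$" is specified at the end of the proof as $\theta>\theta_1$, where

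$$
\theta_1=\sqrt{\overline{\Delta P}}\,\Big(1+\sqrt{\bar\lambda_P/\underline\lambda_P}\Big)+\Big(\sqrt{\bar\lambda_P}+\sqrt{\overline{\Delta P}}\Big)\mu_g\overline{\Delta u},
$$

and $\underline\lambda_P=\inf_{t\ge0}\lambda_{\min}(P^*(t))$ is taken to be positive.

**Corollary 1 ([1, Theorem 3], with its constants).** *Let system (1) be driven by $\hat u(t)$, and let Assumptions 1–3 hold. If $\theta>\theta_1$, then the tracking error is bounded, and*

$$
\limsup_{t\to\infty}\|e(t)\|\le\vartheta:=\frac{\big(3\sqrt{\bar\lambda_P}+\sqrt{\overline{\Delta P}}\big)\delta+\big(\sqrt{\bar\lambda_P}+\sqrt{\overline{\Delta P}}\big)\|g(\bar x_r)\|\,\overline{\Delta u}}{\theta-\theta_1}.
$$

*Proof.* Since $\theta_1\ge\sqrt{\bar\lambda_P}\,\mu_g\overline{\Delta u}$, condition (5) holds. The last fraction in (6) has a numerator no larger, and a denominator no smaller, than those of $\vartheta$. Thus $\vartheta_0\le\vartheta$. $\blacksquare$

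**Remark 2.** Every number larger than $\vartheta_0$ bounds $\|e(t)\|$ from some finite time on. If $g$ is constant, one can take $\mu_g=0$, and (5) holds for every $\theta>0$. The error $\overline{\Delta P}$ is absent from Theorem 2, as one would expect, since $\hat P(t)$ never acts on the plant.

**Remark 3.** Setting $\overline{\Delta u}=0$ covers the predictive controller itself, and gives $\vartheta_0=\sqrt{\bar\lambda_P}\,\delta/\theta$. This proves [1, Theorem 2] with one third of its radius.

### 4.2. Region of Attraction

Assume (5), and let $R\ge\vartheta_0$, so that $\rho R+d\le R$. By (7), a trajectory that enters the ball $\|x-\bar x_r\|\le R$ stays in it. Together with (6), this gives the attractivity and invariance stated in [2, Theorem 4.2].

Suppose further that this ball lies in $\mathcal X$, and that at each of its points a minimizer exists and the bounds $\bar\lambda_P$ and $\overline{\Delta u}$ are valid. Induction on $t$ then shows that $x(t)\in\mathcal X$ holds automatically for trajectories starting in the ball. The ball is therefore contained in the region of attraction defined in [1].

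## 5. Examples

In all examples, $\bar x_r=0$ and $\bar u_r=0$. Note that, by (2c), every feasible pair costs at least $\theta^2\|e(t)\|^2$.

### 5.1. Sharpness and the Role of $\theta$

Let $\mathcal X=\mathbb R$, $f(x)=0$ and $g(x)=1+x$. All assumptions of [1] hold, with $\delta=0$ and $\mu_g=1$. The pair $(u^*,P^*)=(0,\theta^2)$ is feasible and costs $\theta^2x^2$, so it is optimal. Let the network return the constants $\hat u=a>0$ and $\hat P=\theta^2$, and let $x(0)>0$. Then

$$
x(t+1)=a\,(1+x(t)).
$$

Condition (5) reads $a<1$. If it holds, then $x(t)\to a/(1-a)=\vartheta_0$. If it fails, then $x(t)\to\infty$. Thus both (5) and (6) are sharp.

This closed loop does not depend on $\theta$, because $\bar\lambda_P=\theta^2$ grows with it. Hence "sufficiently large $\theta$" must be understood as an inequality between $\theta$ and the other constants, as in the proof in [1]. Increasing $\theta$ need not make that inequality true. Contrary to [1, Remark 7], it also need not make the tracking error small.

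### 5.2. The Role of Optimality

The existence of minimizers is a restrictive hypothesis when $n\ge2$. For the inverted pendulum of [1], the first component of $z$ is $x_1+\Delta T\,x_2$, where $\Delta T$ is the sampling period. At a state $(x_1,0)$ with $x_1\neq0$, every input gives $\|z\|\ge\|e\|$. By the proof of Theorem 1, the infimum in (2) is not attained there.

Nevertheless, no proof of Corollary 1 can dispense with this hypothesis, because the statement is false for nearly optimal pairs. Let $\mathcal X=\mathbb R^2$, $g=I_2$, $Q_x=0$ and $f(x)=2Jx$, where $J$ is rotation by a right angle. Fix $\varepsilon>0$. At each $x\ne0$, take $u=0$, and let $P$ have eigenvalue $(\theta+2\varepsilon)^2$ along $x$ and $\varepsilon^2$ along $Jx$. This pair satisfies (2c) with equality, and its cost is within a factor $(1+2\varepsilon/\theta)^2$ of the infimum. If these pairs replace the minimizers and are imitated without error, then $\theta_1=\vartheta=0$. Yet $\|x(t)\|=2^t\|x(0)\|$.

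A guarantee with a different threshold does hold without optimality. Suppose that the pairs $(u^*(t),P^*(t))$ are merely feasible, with eigenvalues in $[\underline\lambda_P,\bar\lambda_P]\subset(0,\infty)$. Then (4) gives $\sqrt{\underline\lambda_P}\,\|z\|\le(\sqrt{\bar\lambda_P}-\theta)\|e\|$. With this in place of (3), the proof of Theorem 2 applies with

$$
\rho'=\frac{\sqrt{\bar\lambda_P}-\theta}{\sqrt{\underline\lambda_P}}+\mu_g\overline{\Delta u}
$$

in place of $\rho$. Hence, if $\theta>\sqrt{\bar\lambda_P}-\sqrt{\underline\lambda_P}\,(1-\mu_g\overline{\Delta u})$, the error is bounded and $\limsup_{t\to\infty}\|e(t)\|\le d/(1-\rho')$.

### 5.3. Consecutive Lyapunov Matrices

The earlier proof uses the inequality $\|e(t+1)\|_{P^*(t+1)}\le\|e(t+1)\|_{P^*(t)}$; see [1, (13)]. Its derivation requires $(u^*(t+1),P^*(t))$ to be feasible at time $t+1$, which can fail. Let $\mathcal X=[-1,1]$, $f(x)=\frac12\sin x$, $g=0$ and $x(0)=1$. Then $x(t)$ decreases strictly to $0$, and

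$$
P^*(t)=\frac{\theta^2}{\big(1-\frac12\cos x(t)\big)^2}
$$

increases strictly. The inequality thus fails at every step. Theorem 2 does not use it, and applies to this example with $\bar\lambda_P=4\theta^2$.

## 6. Conclusion

This paper gave a short proof of the stability theorem of [1] under its original hypotheses. Optimality in the Lyapunov matrix aligns the predicted error with the current error, which reduces the closed-loop analysis to the scalar recursion (7). The resulting threshold and radius are sharp, and they imply those of [1].

The main limitation, shared with [1], is that problem (2) must have minimizers along the trajectory. When a solver returns only feasible pairs, the original threshold is insufficient, and the one in Section 5.2 can be used instead.
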